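# Sharp efficiency bounds for omnibus tests of independence with concentrated von Mises marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The omnibus tests of independence for circular data of García-Portugués, Lafaye de Micheaux, Meintanis, and Verdebout depend on a summable weight function. We determine the efficiency that a weight fixed in advance can guarantee when the marginals are von Mises and their concentrations grow. Efficiency is meant in Pitman's sense, in the limit of vanishing level. We show that (*i*) every weight is matched or beaten, in all directions of dependence at once, by a member of an explicit three-parameter family, none of whose members can be improved; and (*ii*) a probability mass function with a finite moment of some positive order gives an unimprovable product weight exactly when it is attracted to a stable law. We also construct, for each $M$, an alternative against which the best-tuned Poisson weight has efficiency $O(\kappa^{-M})$ at common concentration $\kappa$, while the efficiency of a tuning-free weight stays bounded away from zero.

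## 1 Introduction

This paper asks how far the characteristic function tests of independence between two random angles can be improved by changing their weight function. Let $\hat\varphi$, $\hat\varphi_1$, and $\hat\varphi_2$ be the joint and marginal empirical characteristic functions of a random sample of size $n$ on $\mathbb T^2$, where $\mathbb T:=[-\pi,\pi)$. García-Portugués et al. (2021) reject independence for large values of

$$T_{n,w}:=n\sum_{r\in\mathbb Z^2}|D^{(n)}(r)|^2w(r),\qquad D^{(n)}(r):=\hat\varphi(r_1,r_2)-\hat\varphi_1(r_1)\hat\varphi_2(r_2).$$

Every positive summable $w$ gives a consistent test. For ease of computation they take $w(r)=v(r_1)v(r_2)$, with $v$ a symmetrized probability mass function, and their recommended tests use the Poisson distribution. They also propose a cosine test, which is locally optimal against bivariate cosine von Mises alternatives but is not omnibus.

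Other weights have been considered since. Cuparić et al. (2024) study kernel distance correlations for directional data, which include powers of the chordal distance, and compare them with the Poisson test by simulation. On the real line, power weights give the distance covariances of Székely et al. (2007), which Székely and Rizzo (2012) characterize by imposing invariance and scale equivariance. Local efficiencies of particular rank-based omnibus tests are computed by Genest et al. (2007) and Baringhaus and Grübel (2026). We know of no earlier result that identifies the best weights in terms of efficiency when the marginal scales are unknown.

The question matters on the circle because angles, unlike real observations, cannot be standardized by a change of scale. The same weight has to serve for diffuse and for concentrated samples. High concentration is a standard regime in directional statistics (see, e.g., Paindaveine and Verdebout, 2020). Smooth kernels are known to degenerate on small scales (Barthelmé and Usevich, 2021), but a general weight may behave differently on each scale and need not have any limit.

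We obtain the complete set of efficiency guarantees that fixed weights cannot improve upon, for von Mises marginals with growing concentrations. No regularity or product structure is assumed of $w$. The optimal guarantees are those of distance covariances, with a possible sign asymmetry and with two boundary exponents included. For product weights with a finite moment of positive order, optimality turns out to be equivalent to attraction to a stable law. Explicit bounds follow: for instance, no weight guarantees 40% efficiency against parabolic dependence. Finally, we show that the Poisson tests can lose any power of the concentration in efficiency, even if their parameter is chosen with knowledge of the alternative.

## 2 Efficiency of the omnibus tests

### 2.1 Alternatives and local power

The function $D^{(n)}$ vanishes on the axes and has even modulus. We therefore call a *weight* any non-zero summable $w:(\mathbb Z\setminus\{0\})^2\to[0,\infty)$ with $w(-r)=w(r)$. Since $T_{n,w}$ is rotation invariant, we take the marginal mean directions to be zero.

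Let $f_\kappa$ and $F_\kappa$ be the von Mises density and distribution function on $\mathbb T$, let $\phi$ and $\Phi$ be the standard normal ones, and put $x_\kappa:=F_\kappa^{-1}\circ\Phi$. Throughout, $Z,Z_1,Z_2$ are independent standard normal variables. Let $H_0$ be the complex Hilbert space of centred square-integrable functions of $Z$. It has the orthonormal Hermite basis $h_1(z)=z$, $h_2(z)=(z^2-1)/\sqrt2,\ldots$ The space $H:=H_0\otimes H_0$ has basis $h_{jk}:=h_j\otimes h_k$, $j,k\ge1$. A *direction* is a real unit vector of $H$.

For a bounded direction $a$, a small $\delta$, and $\boldsymbol\kappa=(\kappa_1,\kappa_2)$, let $\mathrm P_{\boldsymbol\kappa,\delta a}$ be the law of $(x_{\kappa_1}(Z_1),x_{\kappa_2}(Z_2))$ after the density of $(Z_1,Z_2)$ is multiplied by $1+\delta a$. Its marginals are von Mises and its copula does not depend on $\boldsymbol\kappa$. The dependence to be detected is thus the same at all concentrations.

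Write $[\xi]$ for the operator $a\mapsto\langle a,\xi\rangle\xi$, and set $\xi_{\kappa,r}:=e^{\mathrm irx_\kappa}-\mathbb E[e^{\mathrm irx_\kappa(Z)}]$. Define

$$K_{w,\boldsymbol\kappa}:=\sum_r w(r)\,[\xi_{\kappa_1,r_1}\otimes\xi_{\kappa_2,r_2}],\qquad \mathrm{eff}(w,\boldsymbol\kappa;a):=\frac{\langle K_{w,\boldsymbol\kappa}a,a\rangle}{\|K_{w,\boldsymbol\kappa}\|},$$

where $\|\cdot\|$ is the operator norm. The operator $K_{w,\boldsymbol\kappa}$ is positive, has finite trace, and commutes with complex conjugation. The next proposition gives the statistical meaning of $\mathrm{eff}$, along the classical lines of Wieand (1976) and Gregory (1980). All proofs are in Section A.

**Proposition 1.** *Fix $w$, $\boldsymbol\kappa$, a bounded direction $a$, and $\alpha,\gamma\in(0,1)$. Write $K=K_{w,\boldsymbol\kappa}$ and $\mathrm{eff}=\mathrm{eff}(w,\boldsymbol\kappa;a)$. Under $\mathrm P_{\boldsymbol\kappa,\tau a/\sqrt n}$, $\tau\ge0$, the power of the level-$\alpha$ permutation test based on $T_{n,w}$ has a limit $\mathcal P(\tau)$ as $n\to\infty$. Moreover:*

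(*i*) *$\alpha\le\mathcal P(\tau)\le\alpha+\tau\sqrt{\mathrm{eff}}$;*

(*ii*) *$\mathcal P(\tau)\ge1-\gamma$ if $\tau^2\,\mathrm{eff}\ge(\alpha^{-1/2}+\gamma^{-1/2})^2\operatorname{tr}K/\|K\|$;*

(*iii*) *if $\mathrm{eff}>0$ and $\mathcal P(\tau_\alpha)=1-\gamma$, then $\tau_\alpha^2\,\mathrm{eff}\sim2\log(1/\alpha)$ as $\alpha\to0$.*

The two-sided score test for the direction $a$ requires $\tau_\alpha^2\sim2\log(1/\alpha)$. Hence $\mathrm{eff}$ is the Pitman efficiency relative to that test, in the limit $\alpha\to0$. Parts (*i*) and (*ii*) show that it also controls the power at each fixed level.

### 2.2 Guaranteed efficiency and admissibility

The *guaranteed efficiency* of $w$ is

$$\mathrm{eff}_*(w;a):=\liminf_{\kappa_1,\kappa_2\to\infty}\mathrm{eff}(w,\boldsymbol\kappa;a).$$

Any upper bound on it also bounds $\inf_{\boldsymbol\kappa}\mathrm{eff}(w,\boldsymbol\kappa;a)$. We call $w$ *admissible* if no weight $w'$ has $\mathrm{eff}_*(w';a)\ge\mathrm{eff}_*(w;a)$ in all directions, with strict inequality in some direction.

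In these definitions $n$ tends to infinity before $\boldsymbol\kappa$ does, and the ratio $\kappa_1/\kappa_2$ is unrestricted. The weight does not depend on $\boldsymbol\kappa$ or on the data, and rank-transformed statistics are not covered.

## 3 A sharp bound for all weights

### 3.1 Optimality of power weights

Put $\eta_s(z):=(e^{\mathrm isz}-e^{-s^2/2})/(\mathrm is)$ and $\eta_0(z):=z$. For $a=\sum a_{jk}h_{jk}\in H$ and $s\in\mathbb R^2$, let

$$\hat a(s):=\mathbb E[a(Z_1,Z_2)\eta_{s_1}(Z_1)\eta_{s_2}(Z_2)]=e^{-|s|^2/2}\sum_{j,k\ge1}a_{jk}\frac{(\mathrm is_1)^{j-1}(\mathrm is_2)^{k-1}}{\sqrt{j!\,k!}}.\tag{1}$$

On $\mathbb R$, let $\nu_\beta(\mathrm ds):=|s|^{1-\beta}\,\mathrm ds/\Gamma(1-\beta/2)$ for $0\le\beta<2$, and let $\nu_2$ be the unit mass at zero. For $\boldsymbol\beta\in[0,2]^2$ and $\theta\in[-1,1]$, set

$$\nu_{\boldsymbol\beta,\theta}:=\{1+\theta\operatorname{sgn}(s_1s_2)\}\,\nu_{\beta_1}\otimes\nu_{\beta_2}.$$

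By Lemma 2 below, $\langle K_{\boldsymbol\beta,\theta}a,a\rangle=\int|\hat a|^2\,\mathrm d\nu_{\boldsymbol\beta,\theta}$ defines a compact operator on $H$. We write

$$E_{\boldsymbol\beta,\theta}(a):=\langle K_{\boldsymbol\beta,\theta}a,a\rangle/\|K_{\boldsymbol\beta,\theta}\|.$$

If $\theta=0$ and $\beta_1=\beta_2\in(0,2)$, this is the efficiency of the distance covariance with that exponent under normal marginals. If $\boldsymbol\beta=(2,2)$, it equals $a_{11}^2$, the efficiency of Pearson's correlation test.

Finally, let $v_\beta(r):=|r|^{-1-\beta}$ for $0<\beta\le2$, let $v_0(r):=1/\{|r|\log^2(1+|r|)\}$, and put

$$w_{\boldsymbol\beta,\theta}(r):=\{1+\theta\operatorname{sgn}(r_1r_2)\}\,v_{\beta_1}(r_1)v_{\beta_2}(r_2).$$

The following is our main result.

**Proposition 2.**

(*i*) *For every weight $w$ there exist $\boldsymbol\beta\in[0,2]^2$ and $\theta\in[-1,1]$ such that*

$$\mathrm{eff}_*(w;a)\le E_{\boldsymbol\beta,\theta}(a)\quad\text{for all directions }a.$$

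*If $\sum_r|r_1|^{b_1}|r_2|^{b_2}w(r)<\infty$ for some $b_1,b_2\in[0,2]$, one can take $\beta_1\ge b_1$ and $\beta_2\ge b_2$.*

(*ii*) *Each bound is attained: $\mathrm{eff}(w_{\boldsymbol\beta,\theta},\boldsymbol\kappa;a)\to E_{\boldsymbol\beta,\theta}(a)$ as $\kappa_1,\kappa_2\to\infty$, uniformly in the direction $a$.*

(*iii*) *No bound is redundant: if $E_{\boldsymbol\beta,\theta}\le E_{\boldsymbol\beta',\theta'}$ in all directions, then $\nu_{\boldsymbol\beta,\theta}=\nu_{\boldsymbol\beta',\theta'}$.*

Thus a weight is admissible exactly when its guaranteed efficiency is one of the functions $E_{\boldsymbol\beta,\theta}$. In particular, the product form that was adopted for computational reasons loses only the parameter $\theta$, provided that the two angles may have different factors.

### 3.2 Probability mass functions and stable laws

We can now identify the probability mass functions that should be used in a product weight.

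**Proposition 3.** *Let $v$ be a symmetric probability mass function on $\mathbb Z\setminus\{0\}$ with a finite absolute moment of some positive order.*

(*i*) *The weight $v\otimes v$ is admissible if and only if $v$ is in the domain of attraction of a stable law. If that law has index $\beta\in(0,2]$, then $\mathrm{eff}(v\otimes v,\boldsymbol\kappa;a)\to E_{(\beta,\beta),0}(a)$ as $\kappa_1,\kappa_2\to\infty$.*

(*ii*) *If the index is $\beta<2$ and $v(r)>0$ for all $r\neq0$, then, for every direction $a$,*

$$\inf_{\boldsymbol\kappa\in[0,\infty)^2}\mathrm{eff}(v\otimes v,\boldsymbol\kappa;a)>0\qquad\text{and}\qquad\sup_{\boldsymbol\kappa\in[0,\infty)^2}\frac{\operatorname{tr}K_{v\otimes v,\boldsymbol\kappa}}{\|K_{v\otimes v,\boldsymbol\kappa}\|}<\infty.$$

Under (*ii*), Proposition 1 shows that the local power in each bounded direction tends to one as $\tau\to\infty$, uniformly over all concentrations. This applies to the chordal kernels $|e^{\mathrm ix}-e^{\mathrm iy}|^\beta$, $0<\beta<2$, of Cuparić et al. (2024), for which $v(r)\propto\Gamma(|r|-\beta/2)/\Gamma(|r|+1+\beta/2)$.

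Every $v$ with finite variance, including the Poisson one, has $\beta=2$. It is admissible, but its guaranteed efficiency is zero in all directions orthogonal to $h_{11}$.

### 3.3 Bounds against cosine and parabolic alternatives

In the cosine von Mises model, the efficient score for the interaction is $\cos(\vartheta^{(1)}\mp\vartheta^{(2)})$, centred in each argument. After normalization it converges to $\pm h_{11}$ as $\kappa_1,\kappa_2\to\infty$. So $\mathrm{eff}_*(w;h_{11})$ compares $T_{n,w}$ with the optimal cosine test. The direction $h_{21}$ is parabolic dependence, and $h_{22}$ is dependence between the dispersions.

**Proposition 4.** *Every weight $w$ satisfies:*

(*i*) *$\mathrm{eff}_*(w;h_{jk})\le1/(jk)$ for all $j,k\ge1$;*

(*ii*) *$\mathrm{eff}_*(w;h_{21})<2/5$ and $\mathrm{eff}_*(w;h_{22})<4/25$;*

(*iii*) *$\mathrm{eff}_*(w;h_{11})+\tfrac23\,\mathrm{eff}_*(w;h_{21})^2\le1$, and $\mathrm{eff}_*(w;h_{11})=1$ implies $\mathrm{eff}_*(w;a)=0$ for all directions $a\perp h_{11}$.*

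*Conversely,*

$$\mathrm{eff}_*(v_0\otimes v_0;h_{jk})\ge\frac4{\pi^2jk},\qquad \mathrm{eff}_*(v_1\otimes v_1;h_{11})=4\,\mathrm{eff}_*(v_1\otimes v_1;h_{21})\ge\frac1{\pi-2}.$$

By (*iii*), no weight can guarantee both the full efficiency of the cosine test and a positive efficiency in every direction. The weight $v_1\otimes v_1$ guarantees more than 87.5% of the former and achieves the latter. It has no tuning parameter, and it can be used in the computational formula of García-Portugués et al. (2021) with the kernel

$$\sum_{r\ne0}\frac{\cos(r\vartheta)}{r^2}=\frac{\pi^2}3-\pi|\vartheta|+\frac{\vartheta^2}2,\qquad|\vartheta|\le2\pi.$$

## 4 Poisson weights

Let $w_\lambda=v\otimes v$ with $v(\pm r)=e^{-\lambda}\lambda^r/(2\,r!)$, $r\ge1$. One might hope to avoid the degeneracy found in Section 3.2 by letting $\lambda$ grow with the concentration. The next example shows that this fails.

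**Proposition 5.** *For every $M>0$ there exist a smooth, compactly supported direction $a$ and a constant $C$ such that*

$$\sup_{\lambda>0}\mathrm{eff}(w_\lambda,(\kappa,\kappa);a)\le C\kappa^{-M},\qquad\kappa\ge1.$$

By Proposition 1(*i*), the local power against this direction tends to $\alpha$ whenever $\tau^2=o(\kappa^M)$, for every choice $\lambda=\lambda(\kappa)$. A Bonferroni combination of $G$ values of $\lambda$ has limiting power at most $\alpha+G\tau\sqrt C\kappa^{-M/2}$. For $v_1\otimes v_1$, in contrast, a bounded $\tau$ gives any prescribed power below one.

The reason is that a Poisson law with large mean is concentrated near its mean, so $w_\lambda$ only examines frequencies close to the diagonals $|r_1|=|r_2|$. The example makes the characteristic function factorize to high order there. It strengthens the notion of sub-independence (Hamedani, 2013), which is factorization on one diagonal.

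## A Proofs

We write $\sigma:=\kappa^{-1/2}$, $\sigma_j:=\kappa_j^{-1/2}$, and $y_\kappa:=x_\kappa/\sigma$. The rising factorial is denoted by $(c)_l$, and constants $C$ may change from line to line.

*Proof of Proposition 1.* The statistic $D^{(n)}(r)$ is the sample mean of $\xi_{\kappa_1,r_1}\otimes\xi_{\kappa_2,r_2}$ minus the product of the sample means of the two factors. The factors are bounded and remain centred under the alternative. Hence that product has second moment $O(n^{-2})$, and $n\mathbb E|D^{(n)}(r)|^2$ is bounded, uniformly in $r$. The central limit theorem for finitely many $r$, together with the summability of $w$, gives

$$T_{n,w}/\|K\|\rightsquigarrow S_\tau:=\sum_l\mu_l(Y_l+\tau\langle a,\psi_l\rangle)^2.$$

Here the $Y_l$ are independent standard normal, and $1=\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $K/\|K\|$, with real orthonormal eigenvectors $\psi_l$.

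Under random permutation, the conditional mean of $n|D^{(n)}(r)|^2$ is at most $n/(n-1)$. The same truncation and the combinatorial central limit theorem (Hoeffding, 1951) show that the permutation law converges in probability to that of $S_0$. Therefore $\mathcal P(\tau)=\mathrm P(S_\tau>c_\alpha)$, where $\mathrm P(S_0>c_\alpha)=\alpha$.

By the Poisson mixture representation of non-central chi-square laws, $S_\tau$ is distributed as $S_0+X$, where $X\ge0$ is independent of the $Y_l$ and $\mathbb EX=\tau^2\mathrm{eff}$. An interval of length $x$ contains $Y_1^2$ with probability at most $\sqrt x$. Thus $0\le\mathcal P(\tau)-\alpha\le\mathbb E\sqrt X$, which gives (*i*).

The triangle inequality gives $|\sqrt{S_\tau}-\tau\sqrt{\mathrm{eff}}|\le\sqrt{S_0}$. Since $\mathbb ES_0=\operatorname{tr}K/\|K\|$, two applications of Markov's inequality give (*ii*). The same bound gives $\tau_\alpha\sqrt{\mathrm{eff}}=\sqrt{c_\alpha}+O(1)$. Finally, $c_\alpha\sim2\log(1/\alpha)$, because $S_0\ge Y_1^2$ and $\mathbb Ee^{tS_0}<\infty$ for $t<1/2$. This proves (*iii*). ∎

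The proof of Proposition 2 uses three lemmas. The first passes from von Mises to normal marginals simultaneously for all weights.

**Lemma 1.** *As $\kappa\to\infty$, $y_\kappa\to h_1$ in $H_0$. For each polynomial $a\in H$ there are $a_{\boldsymbol\kappa}\in H$, converging to $a$ as $\kappa_1,\kappa_2\to\infty$, such that for all weights $w$*

$$\langle K_{w,\boldsymbol\kappa}a_{\boldsymbol\kappa},a_{\boldsymbol\kappa}\rangle=\sum_rw(r)\,(\sigma_1r_1\sigma_2r_2)^2\,|\hat a(\sigma_1r_1,\sigma_2r_2)|^2.\tag{2}$$

*Proof of Lemma 1.* The density of $y_\kappa(Z)$ is $\tilde f_\kappa(y)=C_\kappa\exp\{-\kappa(1-\cos\sigma y)\}$ on $|y|\le\pi/\sigma$, and on this interval

$$2y^2/\pi^2\le\kappa(1-\cos\sigma y)\le y^2/2.\tag{3}$$

By dominated convergence, $C_\kappa\to(2\pi)^{-1/2}$, $y_\kappa(z)\to z$ pointwise, and $\|y_\kappa\|\to1$. Pointwise convergence and convergence of the norms imply convergence in $H_0$.

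Wrap the Hermite functions around the circle by setting

$$g_j(x):=\sigma^{-1}\sum_{l\in\mathbb Z}(h_j\phi)\big((x+2\pi l)/\sigma\big),\qquad h_{j,\kappa}:=(g_j/f_\kappa)\circ x_\kappa.$$

For every integer $r$, including zero,

$$\mathbb E[h_{j,\kappa}(Z)e^{\mathrm irx_\kappa(Z)}]=\int_{\mathbb T}g_j(x)e^{\mathrm irx}\,\mathrm dx=\mathbb E[h_j(Z)e^{\mathrm i\sigma rZ}].$$

So $h_{j,\kappa}$ is centred, and (2) holds with $a_{\boldsymbol\kappa}:=\sum a_{jk}\,h_{j,\kappa_1}\otimes h_{k,\kappa_2}$.

For $|y|\le\pi/\sigma$ we have $(y+2\pi l/\sigma)^2\ge y^2+4\pi^2(l^2-|l|)/\sigma^2$. Hence $|\sigma g_j(\sigma y)|\le Ce^{-y^2/3}$ for $\sigma\le1$, and $\sigma g_j(\sigma y)\to(h_j\phi)(y)$ locally uniformly. It follows that $h_{j,\kappa}\to h_j$ pointwise. Also $\|h_{j,\kappa}\|^2=\int\{\sigma g_j(\sigma y)\}^2/\tilde f_\kappa(y)\,\mathrm dy\to1$, since by (3) the integrand is at most $Ce^{-y^2/6}$. Thus $h_{j,\kappa}\to h_j$ in $H_0$. ∎

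For an even summable $v\ge0$, put $U(R):=\sum_{|r|\le R}r^2v(r)$. On $H_0$, define

$$K^\pm_{v,\kappa}:=\sum_{\pm r>0}v(r)[\xi_{\kappa,r}],\qquad K_\beta^\pm:=\int\frac{1\pm\operatorname{sgn}s}2\,[\eta_s]\,\nu_\beta(\mathrm ds).$$

Let $K_{v,\kappa}:=K^+_{v,\kappa}+K^-_{v,\kappa}$ and $K_\beta:=K^+_\beta+K^-_\beta$. Note that

$$K_{\boldsymbol\beta,\theta}=\sum_{\varepsilon_1,\varepsilon_2=\pm}(1+\theta\varepsilon_1\varepsilon_2)\,K_{\beta_1}^{\varepsilon_1}\otimes K_{\beta_2}^{\varepsilon_2}.\tag{4}$$

**Lemma 2.** *The operators $K_\beta^\pm$ are compact. Suppose that $U$ varies regularly with index $2-\beta$ for some $\beta\in(0,2]$, or that $v=v_0$ and $\beta=0$. Then*

$$K^\pm_{v,\kappa}/\{\sigma^2U(1/\sigma)\}\to\Gamma(2-\beta/2)K_\beta^\pm$$

*in operator norm as $\kappa\to\infty$, and in trace norm if $\beta>0$.*

*Proof of Lemma 2.* By symmetry, consider the sign $+$. We have $\|\eta_s\|\le\min(1,1/|s|)$. If $\beta>0$, the part of $K_\beta^+$ coming from $s>A\ge1$ has trace at most $CA^{-\beta}$. If $\beta=0$, it has norm at most $C/A$, by Plancherel's theorem and the boundedness of $\phi$. This proves compactness.

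Put $\eta_{\kappa,s}:=(e^{\mathrm isy_\kappa}-\mathbb Ee^{\mathrm isy_\kappa(Z)})/(\mathrm is)$. The normalized operator in the statement is $\int[\eta_{\kappa,s}]\,V_\sigma(\mathrm ds)$, where

$$V_\sigma([0,x])=\frac{U(x/\sigma)}{2U(1/\sigma)}\to\frac{x^{2-\beta}}2,\qquad x>0.$$

This convergence also holds for $v_0$, for which $U(R)\sim R^2/\log^2R$. The limit is the distribution function of $\Gamma(2-\beta/2)(1+\operatorname{sgn}s)\nu_\beta/2$. Moreover, $\sup_s\|\eta_{\kappa,s}-\eta_s\|\le\|y_\kappa-h_1\|\to0$, and $s\mapsto\eta_s$ is continuous. The integrals over $[0,A]$ therefore converge in trace norm.

It remains to bound the integral over $s>A$. If $\beta>0$, Potter's bound gives $U(tR)\le2t^{2-\beta/2}U(R)$ for $t\ge1$ and large $R$. The trace of that integral is then at most

$$\sum_{l\ge0}(2^lA)^{-2}\,\frac{U(2^{l+1}A/\sigma)}{U(1/\sigma)}\le CA^{-\beta/2}.$$

If $v=v_0$, Parseval's identity bounds its norm by $2\pi\|f_\kappa\|_\infty v_0(A/\sigma)/\{\sigma^2U(1/\sigma)\}\le C/A$. Letting $A\to\infty$ completes the proof. ∎

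**Lemma 3.** *Let $K:=K_{\boldsymbol\beta,\theta}/\|K_{\boldsymbol\beta,\theta}\|$ and $\nu:=\nu_{\boldsymbol\beta,\theta}/\|K_{\boldsymbol\beta,\theta}\|$. Suppose that $K\le K'\le I$, and that a measure $\nu'$ satisfies $\langle K'a,a\rangle=\int|\hat a|^2\,\mathrm d\nu'$ for all polynomials $a\in H$. Then $\nu'=\nu$.*

*Proof of Lemma 3.* If polynomials $a_n$ converge to $a$ in $H$, then $\hat a_n\to\hat a$ pointwise and $(\hat a_n)$ is Cauchy in $L^2(\nu')$. The representation of $K'$ thus extends to all of $H$.

We next use the Perron–Jentzsch argument. Let $J:H\to L^2(\nu)$ be given by $Ja=\hat a$, so that $K=J^*J$. For $g\in L^2(\nu)$ and every $s\in\mathbb R^2$,

$$\widehat{J^*g}(s)=\int k(s,t)g(t)\,\nu(\mathrm dt),\qquad k(s,t):=\prod_{j=1}^2e^{-(s_j^2+t_j^2)/2}\,\frac{e^{s_jt_j}-1}{s_jt_j}>0,$$

where the fraction is one if $s_jt_j=0$. The compact operator $JJ^*$ has a unit eigenfunction $g$ for its largest eigenvalue, which is one. Since $k>0$, the function $|g|$ also maximizes the Rayleigh quotient and so is an eigenfunction. Hence $\psi:=J^*|g|$ is a unit vector with $K\psi=\psi$ and $\hat\psi>0$ everywhere.

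From $1=\langle K\psi,\psi\rangle\le\langle K'\psi,\psi\rangle\le1$ we get $K'\psi=\psi$. Therefore $\int\hat a\hat\psi\,\mathrm d\nu'=\langle a,\psi\rangle=\int\hat a\hat\psi\,\mathrm d\nu$ for all $a$. By (1), the positive measures $\hat\psi e^{-|s|^2/2}\nu'$ and $\hat\psi e^{-|s|^2/2}\nu$ have the same moments. The second has exponential moments, because $\hat\psi\le1$, so the two are equal. As $\hat\psi$ has no zeros, $\nu'=\nu$. ∎

The proof of part (*i*) below averages over the concentrations, in the spirit of the Hunt–Stein theorem. A plain average does not suffice, because $\|K_{w,\boldsymbol\kappa}\|$ may decay at an irregular rate. We therefore average around suitably chosen near-maxima, a device akin to Pólya peaks (Drasin and Shea, 1972).

*Proof of Proposition 2.* For (*ii*), expand $K_{w_{\boldsymbol\beta,\theta},\boldsymbol\kappa}$ as in (4) and apply Lemma 2 to each factor. Part (*iii*) follows from Lemma 3, since each $e^{-|s|^2}\nu_{\boldsymbol\beta,\theta}$ has mass one. Here and below, inequalities between quadratic forms pass from real to complex vectors because the operators commute with conjugation. We prove (*i*) in four steps, noting that $b_1=b_2=0$ is always allowed.

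*Step 1: moments.* For $u\in\mathbb R^2$, let $\sigma_j=e^{-u_j}$. Let $P_u$ be the measure that gives mass $w(r)s_1^2s_2^2e^{-|s|^2}$ to the point $s=(\sigma_1r_1,\sigma_2r_2)$, and let $N(u)>0$ be its total mass. For integers $l_1,l_2\ge0$, put

$$M_l^\pm(u):=\int_{\pm s_1s_2>0}s_1^{2l_1}s_2^{2l_2}\,\mathrm dP_u.$$

The function $e^{2u_j}N(u)$ is non-decreasing in $u_j$. The function $e^{b_1u_1+b_2u_2}N(u)$ is bounded, since $x^2e^{-x^2}\le|x|^b$ for $b\in[0,2]$. With $\mathbf e_1,\mathbf e_2$ the coordinate vectors and $\mathbf 1=(1,1)$, termwise differentiation and termwise comparison give

$$\partial_jM_l^\pm=2M^\pm_{l+\mathbf e_j}-2(l_j+1)M_l^\pm,\qquad M_l^\pm(u)\le C_lN(u+\mathbf 1).\tag{5}$$

*Step 2: the averaging function.* For $L\ge1$, choose functions $g_1,g_2$ with

$$g_j'(t)=b_j+2\min\{1,(2-t/L)_+\},$$

and put $G_L(u):=N(u)e^{g_1(u_1)+g_2(u_2)}$. Since $g_j(t)-b_jt$ is bounded above, $G_L$ is bounded. Since $g_j'\ge2$ on $(-\infty,L]$, $G_L$ is non-decreasing in $u_j$ on that interval. There is therefore a point $u^L\in[L,\infty)^2$ with $G_L(u^L)\ge\frac12\sup G_L$. Define

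$$m_L(u):=c_L\exp\{g_1(u_1)+g_2(u_2)-|u-u^L|_1/\sqrt L\},$$

with $c_L$ chosen so that $\int m_LN\,\mathrm du=1$.

On $u^L+[0,1]^2$ we have $G_L\ge e^{-4}G_L(u^L)$, so $c_LG_L(u^L)\le e^6$. Consequently $m_LN\le2e^6\exp(-|u-u^L|_1/\sqrt L)$. Also $m_L(u)\le e^2m_L(u+\mathbf 1)$. With (5), this gives

$$\int m_LM_l^\pm\,\mathrm du\le C_l,\qquad m_L(u)M_l^\pm(u)\le C_l\exp(-|u-u^L|_1/\sqrt L),\tag{6}$$

with constants that do not depend on $L$. In particular, for $B_L:=\{u:|u-u^L|_1\le L^{3/4}\}$,

$$\int_{\mathbb R^2\setminus B_L}m_LM_l^\pm\,\mathrm du\to0\quad\text{as }L\to\infty.\tag{7}$$

Pass to a sequence $L\to\infty$ along which $g_j'(u_j^L)\to\beta_j\in[b_j,b_j+2]$, $j=1,2$. The derivatives $\partial_j\log m_L$ are uniformly bounded. On $B_L$ they differ from $g_j'(u^L_j)$ by at most $2L^{-1/4}+L^{-1/2}$, almost everywhere.

*Step 3: the limit is a power law.* Restrict the probability measure $\int m_L(u)P_u\,\mathrm du$ to each of the sets $\{\pm s_1s_2>0\}$. By (6), along a further subsequence the restrictions converge weakly, with all their moments, to measures $\bar P^\pm$. These are invariant under $s\mapsto-s$, are supported on $\{\pm s_1s_2\ge0\}$, and have masses $p_\pm$ with $p_++p_-=1$. Write $\bar M_l^\pm:=\int s_1^{2l_1}s_2^{2l_2}\,\mathrm d\bar P^\pm$.

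The bounds (6) justify an integration by parts, and (7) then gives

$$\int m_L\,\partial_jM_l^\pm\,\mathrm du=-\int(\partial_j\log m_L)\,m_LM_l^\pm\,\mathrm du\to-\beta_j\bar M_l^\pm.$$

Comparing with (5), we obtain $\bar M^\pm_{l+\mathbf e_j}=(l_j+1-\beta_j/2)\bar M_l^\pm$. Taking $l=0$ shows that $\beta_j\le2$. Iterating,

$$\bar M_l^\pm=p_\pm\,(1-\beta_1/2)_{l_1}(1-\beta_2/2)_{l_2}.$$

Apart from $p_\pm$, these are the moments of two independent gamma variables with shapes $1-\beta_j/2$, where shape zero means a point mass at zero. They determine the distribution of $(s_1^2,s_2^2)$ under $\bar P^\pm$. That distribution in turn determines a centrally symmetric measure on $\{\pm s_1s_2\ge0\}$. Hence

$$\bar P^++\bar P^-=e^{-|s|^2}\nu_{\boldsymbol\beta,\theta},\qquad\theta:=p_+-p_-.$$

*Step 4: comparison of efficiencies.* For a polynomial $a\in H$, let $q_u(a)$ denote the right side of (2). By (1), it is the integral of the polynomial $e^{|s|^2}|\hat a(s)|^2$ with respect to $P_u$. Step 3 and (7) give

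$$\int_{B_L}m_L(u)q_u(a)\,\mathrm du\to\langle K_{\boldsymbol\beta,\theta}a,a\rangle.\tag{8}$$

Let $a$ and $a'$ be polynomial directions, and let $0\le t<\mathrm{eff}_*(w;a)$. If there is no such $t$, the bound for $a$ is trivial. By Lemma 1, as $u_1,u_2\to\infty$,

$$q_u(a)/\|K_{w,\boldsymbol\kappa}\|=\mathrm{eff}(w,\boldsymbol\kappa;a)+o(1),\qquad q_u(a')/\|K_{w,\boldsymbol\kappa}\|\le1+o(1).$$

Since $u_j\ge L-L^{3/4}$ on $B_L$, we have $q_u(a)\ge t\,q_u(a')$ throughout $B_L$ for large $L$. By (8), $\langle K_{\boldsymbol\beta,\theta}a,a\rangle\ge t\langle K_{\boldsymbol\beta,\theta}a',a'\rangle$. Taking the supremum over $a'$ and $t$ gives $E_{\boldsymbol\beta,\theta}(a)\ge\mathrm{eff}_*(w;a)$.

The parameters $\boldsymbol\beta$ and $\theta$ were chosen without reference to $a$. The square roots of both sides are 1-Lipschitz in $a$, so the inequality extends to all directions. ∎

*Proof of Proposition 3.* We use two results from Feller (1971). First, a non-degenerate symmetric law is attracted to a stable law of index $\beta\in(0,2]$ if and only if its truncated second moment $U$ varies regularly with index $2-\beta$ (Section XVII.5). Second, if the Laplace transform at $1/x$ of a measure on $[0,\infty)$ varies regularly with index $\rho\ge0$ as $x\to\infty$, then so does its distribution function (Section XIII.5).

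If $v$ is attracted to a stable law, Lemma 2 gives the stated limit. Admissibility follows from parts (*i*) and (*iii*) of Proposition 2.

Conversely, let $w=v\otimes v$ be admissible. By parts (*i*) and (*ii*) of Proposition 2 and the moment assumption, $\mathrm{eff}_*(w;\cdot)=E_{\boldsymbol\beta,\theta}$ with $\beta_1>0$. Take $K$ and $\nu$ as in Lemma 3, and consider any sequence with $u_1,u_2\to\infty$. By Lemma 1 applied to the $h_{jk}$, the measures $P_u/\|K_{w,\boldsymbol\kappa}\|$ have bounded moments of every order. Along a subsequence they converge, with all moments, to a measure $e^{-|s|^2}\nu'$. Along a further subsequence, $K_{w,\boldsymbol\kappa}/\|K_{w,\boldsymbol\kappa}\|$ converges in the weak operator topology to some $K'\le I$.

Lemma 1 shows that $\nu'$ represents $K'$ on polynomials, and the definition of $\mathrm{eff}_*$ gives $K'\ge K$. So $\nu'=\nu$ by Lemma 3. As the sequence was arbitrary,

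$$\frac1{N(u)}\int s_1^2\,\mathrm dP_u\to1-\frac{\beta_1}2\quad\text{as }u_1,u_2\to\infty.$$

For a product weight, the left side equals $\frac12\frac{\mathrm d}{\mathrm du_1}\log\tilde U(e^{u_1})$, where $\tilde U(R):=\sum_rr^2v(r)e^{-r^2/R^2}$. Thus $\tilde U$ varies regularly with index $2-\beta_1$. By the second result above, so does $U$. The first result completes the proof of (*i*).

For (*ii*), dominated convergence and Lemma 2 show that $\kappa\mapsto K_{v,\kappa}/\|K_{v,\kappa}\|$ is continuous in trace norm on $[0,\infty]$, with value $K_\beta/\|K_\beta\|$ at infinity. All these operators are injective, by uniqueness of Fourier coefficients for finite $\kappa$ and of Fourier transforms at infinity. Tensor products of injective positive compact operators are injective. Both quantities in (*ii*) therefore extend to positive continuous functions on the compact set $[0,\infty]^2$. ∎

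*Proof of Proposition 4.* Put $c=1-\beta/2\in[0,1]$ and $\Lambda(c):=\|K_\beta\|$. As in (1),

$$\langle K_\beta h_j,h_k\rangle=(-1)^{(j-k)/2}\frac{(c)_{(j+k)/2-1}}{\sqrt{j!\,k!}}$$

if $j+k$ is even, and the entry is zero otherwise. In particular, $\Lambda(c)\ge1$.

The diagonal entries of $K_{\boldsymbol\beta,\theta}$ do not depend on $\theta$. Its norm is convex in $\theta$, and it is even in $\theta$, as reflecting $Z_1$ shows. With $c_j=1-\beta_j/2$, it follows that

$$E_{\boldsymbol\beta,\theta}(h_{jk})\le E_{\boldsymbol\beta,0}(h_{jk})=\frac{(c_1)_{j-1}}{j!\,\Lambda(c_1)}\cdot\frac{(c_2)_{k-1}}{k!\,\Lambda(c_2)}.\tag{9}$$

Part (*i*) follows from Proposition 2 and $(c)_{j-1}\le(j-1)!$.

For (*ii*), the Rayleigh quotient at $h_1-h_3/2+h_5/4$ gives $\Lambda(c)\ge16p(c)/21$, where

$$p(c):=1+\frac c{\sqrt6}+\Big(\frac1{24}+\frac1{2\sqrt{120}}\Big)(c)_2+\frac{(c)_3}{4\sqrt{720}}+\frac{(c)_4}{1920}.$$

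On $(0,1]$ the derivative of $p(c)/c$ is less than $-1+0.15$, and $p(1)>1.65$. Hence $\Lambda(c)>5c/4$, that is, $c/\{2\Lambda(c)\}<2/5$. Now use (9).

For (*iii*), the minor of $\Lambda(c)I-K_\beta$ on $h_1,h_3$ is non-negative, so $\Lambda(c)\{\Lambda(c)-1\}\ge c^2/6$. By (9),

$$E_{\boldsymbol\beta,\theta}(h_{11})+\tfrac23E_{\boldsymbol\beta,\theta}(h_{21})^2\le\frac1{\Lambda(c_1)}+\frac{c_1^2}{6\Lambda(c_1)^2}\le1.$$

If $E_{\boldsymbol\beta,\theta}(h_{11})=1$, then $\Lambda(c_1)=\Lambda(c_2)=1$. This forces $c_1=c_2=0$ and $E_{\boldsymbol\beta,\theta}(a)=a_{11}^2$.

For the lower bounds, split $K_\beta$ into its blocks of odd and of even indices. In either block, the sum of $1/(j!\,k!)$ over $j+k=2l+2$ is at most $2^{2l+1}/(2l+2)!$. Bounding each block by its Hilbert–Schmidt norm gives

$$\Lambda(c)^2\le\sum_{l\ge0}\frac{2^{2l+1}(c)_l^2}{(2l+2)!}.$$

The series equals $(\arcsin1)^2=\pi^2/4$ at $c=1$ and $2\int_0^1\arcsin x\,\mathrm dx=\pi-2$ at $c=1/2$. The equality in (9) and Proposition 2(*ii*) complete the proof. ∎

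*Proof of Proposition 5.* We may assume that $M$ is an integer and, since $\mathrm{eff}\le1$, that $\kappa$ is large. Put $m:=4M+10$.

*Step 1: expansion of the quantile function.* There is a polynomial $Q(z,\sigma)$, depending only on $m$, such that

$$y_\kappa(z)=z+\sigma^2Q(z,\sigma)+O(\sigma^{m+1})\tag{10}$$

uniformly on compact sets. This is the usual Cornish–Fisher inversion. Indeed, expand the cosine in $\tilde f_\kappa$ for $|y|\le\sigma^{-1/4}$ and use (3) elsewhere. After normalization and integration,

$$F_\kappa(\sigma y)=\Phi(y)+\phi(y)\sum_{l=1}^{m/2}\sigma^{2l}p_l(y)+O(\sigma^{m+2}),$$

with polynomials $p_l$. Substitute $y=z+\sum_{l=1}^{m/2}\sigma^{2l}Q_l(z)$ in $F_\kappa(\sigma y)=\Phi(z)$ and divide by $\phi(z)$. Every derivative of $\phi$ is a polynomial times $\phi$, so matching powers of $\sigma$ determines the $Q_l$ recursively as polynomials. The error bound in (10) follows because $\tilde f_\kappa$ is bounded below on compact sets.

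For $|s|\le1/\sigma$ we have $s_j\sigma^2=O(\sigma)$. Taylor's formula and (10) then give, uniformly for $z$ in a compact set,

$$e^{\mathrm is_1y_\kappa(z_1)+\mathrm is_2y_\kappa(z_2)}=e^{\mathrm is\cdot z}\,\Pi_{s,\sigma}(z)+O(\sigma^m).\tag{11}$$

Here $\Pi_{s,\sigma}$ is a polynomial with uniformly bounded coefficients, whose degree is at most some $d$ depending only on $m$.

*Step 2: the direction.* Choose a non-zero real $\Psi\in C_c^\infty(\mathbb R^2)$ and set

$$A:=\partial_1\partial_2(\partial_1^2-\partial_2^2)^{d+m}\Psi,\qquad a:=A/(\phi\otimes\phi).$$

The Fourier transform of $A$ is not identically zero, and $A$ integrates to zero in each variable. After rescaling $\Psi$, the function $a$ is therefore a direction. Put

$$\Delta_\kappa(s):=\int e^{\mathrm is_1y_\kappa(z_1)+\mathrm is_2y_\kappa(z_2)}A(z)\,\mathrm dz,$$

so that $\langle K_{w_\lambda,(\kappa,\kappa)}a,a\rangle=\sum_rw_\lambda(r)|\Delta_\kappa(\sigma r)|^2$.

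The inverse of $y_\kappa$ converges to the identity, with all derivatives, on compact sets. By a change of variables, $\Delta_\kappa$ is thus the Fourier transform of a function with uniformly bounded support and derivatives. Hence, for every $l$,

$$|\Delta_\kappa(s)|\le C_l(1+|s|)^{-l}.\tag{12}$$

Each derivative of order at most $d$ of the Fourier transform of $A$ is $(s_1^2-s_2^2)^m$ times a Schwartz function. Using (11) for $|s|\le1/\sigma$ and (12) otherwise, we get

$$|\Delta_\kappa(s)|\le C\big(\sigma+\big||s_1|-|s_2|\big|\big)^m,\qquad s\in\mathbb R^2.\tag{13}$$

*Step 3: the efficiency.* Let $R_1,R_2$ be independent Poisson variables with mean $\lambda$. Multiply (13) by (12) with $l=m/2+1$, and use $1+\sigma R_1\ge\sigma(1+R_1)$. This gives

$$\langle K_{w_\lambda,(\kappa,\kappa)}a,a\rangle\le C\sigma^{m/2-1}\,\mathbb E\left[1_{\{R_1R_2\ne0\}}\frac{(1+|R_1-R_2|)^m}{(1+R_1)^{m/2+1}}\right]\le C\sigma^{m/2-1}\min(\lambda^2,\lambda^{-1}).$$

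For $\lambda\le1$, the last step uses $1+|R_1-R_2|\le(1+R_1)(1+R_2)$ and $\mathbb E[1_{\{R_1\ne0\}}(1+R_1)^m]\le C\lambda$. For $\lambda\ge1$, it uses the Cauchy–Schwarz inequality with $\mathbb E(1+|R_1-R_2|)^{2m}\le C\lambda^m$ and $\mathbb E(1+R_1)^{-k}\le k!\,\lambda^{-k}$.

The modified Bessel functions $I_r(\kappa)$ decrease in $r\ge0$. So, for $r\ge1$ and large $\kappa$,

$$\|\xi_{\kappa,r}\|^2=1-I_r(\kappa)^2/I_0(\kappa)^2\ge\|\xi_{\kappa,1}\|^2\ge\sigma^2/2,$$

the last inequality holding because $\xi_{\kappa,1}/(\mathrm i\sigma)\to h_1$. Take $r=\max(1,\lfloor\lambda\rfloor)$. By Stirling's formula,

$$\|K_{w_\lambda,(\kappa,\kappa)}\|\ge w_\lambda(r,r)\|\xi_{\kappa,r}\|^4\ge C^{-1}\sigma^4\min(\lambda^2,\lambda^{-1}).$$

The efficiency is therefore at most $C\sigma^{m/2-5}=C\kappa^{-M}$, uniformly in $\lambda$. ∎
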